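# Distribution-Free Unlabeled Linear Regression at the Oracle Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Li (2020) proved that one linear assignment recovers the permutation in unlabeled linear regression. They assume a Gaussian design, coefficients of large stable rank, at most a quarter of the rows permuted, and a signal-to-noise ratio (SNR) well above the oracle threshold. We give a polynomial-time estimator whose guarantee needs no distributional assumption on the design. It applies to any fixed design with small leverage scores and randomly ordered rows. There is no rank condition, and the fraction of correct pairs may tend to zero. Up to a vanishing term, its error probability at noise level $\sigma$ is at most that of the oracle, which knows the coefficients, at noise level $(1+\varepsilon)\sigma$ on the same design. The guarantee also covers Cauchy covariates. For a constant fraction of correct pairs and a bounded number of responses, the leverage condition is necessary up to logarithmic factors.

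## 1. Introduction

We consider the sensing relation
$$Y=\Pi^\natural(XB^\natural+\sigma W). \tag{1}$$
The design $X\in\mathbb R^{n\times p}$ and the responses $Y\in\mathbb R^{n\times m}$ are observed. The permutation matrix $\Pi^\natural$, the coefficients $B^\natural\in\mathbb R^{p\times m}$ and the noise level $\sigma\ge0$ are unknown, and $W$ has i.i.d. standard normal entries. Let $h$ be the number of permuted rows and $\rho=\|B^\natural\|_F^2/\|B^\natural\|_{\rm OP}^2$ the stable rank. Put $\mathsf{SNR}=\|B^\natural\|_F^2/(m\sigma^2)$.

Theorem 2 of Zhang and Li (2020) treats a standard Gaussian $X$. Their one-step estimator returns $\Pi^\natural$ if $\rho$ exceeds a constant and
$$n\gtrsim p^4\log^6n\log^4p,\qquad h\le n/4,\qquad \log\mathsf{SNR}\gtrsim\frac{\log n}{\rho}+\log\log n .$$
Zhang and Li (2023) extend this to i.i.d. sub-Gaussian entries, which must also be log-concave when $\rho$ is small. For $\rho\gg\log n$ they reduce the sample size to $n\gg p\log^5n$.

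Sharp thresholds are known for Gaussian data. Dai et al. (2019) and Kunisky and Niles-Weed (2022) treat known coefficients, and Lufkin et al. (2024) treat exhaustive least squares with $m=1$. Niu et al. (2026) match fully shuffled Gaussian data in polynomial time when $B^\natural$ is a multiple of an orthogonal matrix and the dimension and correlation are large enough. The methods of Slawski et al. (2020), Mazumder and Wang (2023) and Ota and Imaizumi (2026) address sparse permutations. We know of no earlier efficient estimator that attains the oracle noise level on general designs.

### 1.1. Practical applications

In record linkage, covariates are typically categorical, dependent or heavy-tailed. Leverage scores are meaningful for such data, and they can be computed from $X$ before any matching is attempted.

### 1.2. Summary of contributions

Let $\alpha=1-h/n$ be the fraction of correct pairs, and let $\lambda$ be the largest leverage score. Here "polylog" refers to $n$, $m$ and the dynamic range of $XB^\natural$.

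First, if $\lambda\le\alpha^2/\mathrm{polylog}$, we estimate every entry of $XB^\natural$ with an error governed by the noise level rather than by the size of the mismatches (Theorem 1). For designs with $\lambda\asymp p/n$, this needs only $\sqrt{np}\cdot\mathrm{polylog}$ correct pairs.

Second, if $\lambda m\le\varepsilon^2\alpha^2/\mathrm{polylog}$, not knowing $B^\natural$ costs at most a factor $1+\varepsilon$ in the noise level (Theorem 2 and Corollary 4). Larger $m$ and rows of high leverage are allowed under an explicit separation condition. Neither $\sigma$ nor $h$ needs to be known.

### 1.3. Notations

The rows of $X$, $Y$, $W$ and $M=XB^\natural$ are $x_a,y_a,w_a$ and $\mu_a$. We call $z_a=\mu_a+\sigma w_a$ the response of *record* $a$, so that $y_i=z_{\pi(i)}$ for the permutation $\pi$ associated with $\Pi^\natural$. We assume that the $\mu_a$ are distinct, and set
$$\delta_j=\min_{a\ne j}\|\mu_a-\mu_j\|,\qquad \delta=\min_j\delta_j,\qquad u=\log(nm).$$
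The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ are absolute.

### 1.4. Outline

Section 2 describes the estimator. Sections 3 and 4 give the results for one response and for several responses, and Section 5 concludes. All proofs are in the appendices.

## 2. Estimator Description

The matrices $X$ and $B^\natural$ are deterministic. We assume that the rows are in random order relative to the permutation:
$$\pi=\tau\pi_0\tau^{-1}. \tag{2}$$
Here $\pi_0$ is an arbitrary unknown permutation with $\alpha n\ge1$ fixed points, and $\tau$ is uniform and independent of $W$.

This covers every fixed permutation whenever the rows of $X$ are exchangeable, as they are in Zhang and Li (2020, 2023). Indeed, relabel the pairs $(x_i,y_i)$ by a uniform $\tau$. The relabeled design is independent of $\tau$, so (2) holds conditionally on it.

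The estimator takes three inputs.

- A set $J\subseteq[n]$, chosen from $X$ alone, such that the row submatrix $X_J$ has rank $p$. The default is $J=[n]$. Define
$$\lambda_j=x_j^\top(X_J^\top X_J)^{-1}x_j\quad(j\in[n]),\qquad \lambda=\max_{j\in J}\lambda_j\ \ge\ p/n .$$
- A crude bound $R\ge\max\{\|M\|_{\max},4\sigma\sqrt u\}$. Remark 3 obtains it from the data.
- A number of rounds $T\ge1$, typically of order $\log n$. Put $t_s=2^{1-s}R$ and $\bar\sigma=\max\{\sigma,2^{-T}R\}$.

Split $[n]$ uniformly at random into $4T$ batches of size $n_0=\lfloor n/(5T)\rfloor$ and a remainder $V$. Group the batches into four folds of $T$ batches each. Attach an independent uniform variable $\xi\in[0,1)$ to each entry of $Y$. For a trial value $\hat\alpha\in(0,1]$ and a large absolute constant $C_0$, let
$$\theta_j=C_0\sqrt{\lambda_jT^3u}\,/\,\hat\alpha .$$

**Algorithm 1** (fitting one column $y$ from one fold $I_1,\dots,I_T$).

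Start from $f=0\in\mathbb R^n$. For $s=1,\dots,T$, with $t=t_s$:

1. For $a\in I_s$, compute the label $L_a=\lfloor y_a/t+\xi_a\rfloor \bmod 8$. Let $\hat\nu$ be the empirical distribution of these labels.
2. Let $\psi_a(\ell)$ be the number in $[-4,4)$ congruent to $\ell-f_a/t$ modulo 8, and put
$$r_a=\frac t{\hat\alpha}\Big(\psi_a(L_a)-(1-\hat\alpha)\sum_{\ell}\hat\nu(\ell)\psi_a(\ell)\Big).$$
3. Compute $d=X(X_{I_s\cap J})^\dagger\, r_{I_s\cap J}$.
4. If $s=1$, or if $|d_j|\le3\theta_jt$ for all $j\in[n]$, replace $f$ by $f+d$.

Return $f$.

**Algorithm 2** (the estimator).

1. For each $\hat\alpha$ in the grid $\{k/\lceil\sqrt n\rceil:1\le k\le\lceil\sqrt n\rceil\}$:
   - Run Algorithm 1 on every column and every fold, obtaining $F^{(1)},\dots,F^{(4)}\in\mathbb R^{n\times m}$.
   - Let $\hat\pi_1$ minimize $\sum_i\mathrm{cost}(i,\hat\pi_1(i))$. Here $\mathrm{cost}(i,j)=\|y_i-F^{(2)}_{j,:}\|^2$ if $i$ is in fold 1, and $\|y_i-F^{(1)}_{j,:}\|^2$ otherwise. Ties are broken by a fixed rule after sorting the responses lexicographically.
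   - Define $\hat\pi_2$ in the same way from folds 3 and 4.
   - Let $N(\hat\alpha)=\#\{i\in V:\hat\pi_1(i)=\hat\pi_2(i)=i\}$.
2. Take the grid point nearest to $\max_{\hat\alpha}N(\hat\alpha)/|V|$. Return its $\hat\pi_1$ as $\widehat\Pi$, together with $\widehat B=X^\dagger\widehat\Pi^\top Y$.

If $h$ is known, simply take $\hat\alpha=\alpha$ and return $\hat\pi_1$.

### 2.1. Computational aspects

Our assumptions imply $Tp\le n$. One trial value therefore costs $O(n^3+n^2m)$ arithmetic operations. For known $h$, the estimator solves a single linear assignment, as the one-step estimator does. For unknown $h$, the cost grows by a factor $O(\sqrt n)$.

### 2.2. Statistical limits

We use the same benchmark as Zhang and Li (2020), namely maximum likelihood with $B^\natural$ known. At noise level $\sigma'$, this oracle succeeds on the event
$$\mathcal O(\sigma')=\Big\{\sum_j\|\mu_{\varrho(j)}+\sigma'w_{\varrho(j)}-\mu_j\|^2>\sum_j\|\sigma'w_j\|^2\ \text{ for all permutations }\varrho\neq\mathrm{id}\Big\}.$$
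Let $\mathrm{err}(\sigma')=1-\mathbb P(\mathcal O(\sigma'))$. The oracle is Bayes for the uniform prior and has constant risk. Hence $\mathrm{err}$ is the minimax error over all permutations, for the given $X$ and known $B^\natural$.

*Table 1. Guarantees for exact recovery.*

| | Design | Coefficients | Permuted rows | Noise requirement |
|---|---|---|---|---|
| Zhang and Li (2020) | Gaussian | $\rho\ge C$ | $h\le n/4$ | $\mathsf{SNR}\ge n^{C/\rho}\log^Cn$ |
| Zhang and Li (2023) | i.i.d. sub-Gaussian entries | $\rho\ge C$ | $h\le cn$ | as above; constant if $\rho\gg\log^4n$ |
| Lufkin et al. (2024), exhaustive search | Gaussian | $m=1$ | any | $\mathsf{SNR}\ge n^{4+\varepsilon}$ |
| **Corollary 4** | **any with small leverage** | **any rank** | $h=(1-\alpha)n$, **$\alpha\to0$ allowed** | **oracle's, up to $1+\varepsilon$** |

### 2.3. Insights in designing the estimator

The average effect of random mismatches can be subtracted, because the permutation does not change the set of responses. This correction is classical in record linkage (Lahiri and Larsen, 2005; Chambers, 2009). Applied to raw residuals, it leaves fluctuations proportional to the size of the signal. We apply it to residuals wrapped at scale $t$. The fluctuations are then proportional to $t$, and $t$ can be halved in each round.

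Random rounding followed by reduction modulo a constant comes from quantization with side information (Davies et al., 2021; Mayekar et al., 2021). It has two uses here. It is exactly unbiased on correct pairs, and it lets a round see only three bits of each entry of $Y$ that it uses. The second property controls the dependence that the permutation creates between batches.

Scoring each response with a fit that did not use it is cross-fitting (Chernozhukov et al., 2018).

## 3. Single Observation Model

Algorithm 1 treats each column as a separate scalar problem. We fix one column and write $\mu_j$ for its entries. The constant $C_1$ below is determined in Appendix C. We then choose $C_0$ large, and finally $c$ small.

**Theorem 1.** *Suppose that*
$$\lambda T^3u\le c\,\alpha^2, \tag{A}$$
*and fix $\hat\alpha\in(0,1]$ with $|\hat\alpha-\alpha|\le C_1\sqrt{u/n}$. With probability at least $1-C(nm)^{-7}$, the output of Algorithm 1 satisfies*
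$$|f_j-\mu_j|\le32\,\theta_j\,\bar\sigma\sqrt u\qquad\text{for all }j\in[n].$$

The difficulty is that disjoint batches are not independent. If $\pi$ exchanges $a\in I_1$ with $a'\in I_2$, then the pair seen in round 1 determines the pair seen in round 2.

We use the fact that round 1 saw only the label of $z_{a'}$. Records with equal labels can therefore be exchanged without changing the past of the algorithm. Lemma 1 shows that this remaining symmetry gives the same concentration as a fresh sample, up to a factor $T$, for every cycle structure of $\pi_0$.

## 4. Multiple Observations Model

The main result holds for every $m\ge1$.

**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $\Gamma_j=u\bar\sigma^2/\delta_j^2$. Suppose that (A) holds and that*
$$\lambda_jT^3u\cdot m\,\Gamma_j(1+\Gamma_j)\le c\,\varepsilon^2\alpha^2\qquad\text{for all }j\in[n]. \tag{B}$$
*Then Algorithm 2, with $h$ known or unknown, satisfies*
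$$\mathbb P\big(\{\widehat\Pi\ne\Pi^\natural\}\cap\mathcal O((1+\varepsilon)\sigma)\big)\le C(nm)^{-2}.$$
*In particular,*
$$\mathbb P(\widehat\Pi\ne\Pi^\natural)\le\mathrm{err}\big((1+\varepsilon)\sigma\big)+C(nm)^{-2}. \tag{3}$$

**Remark 3** (choice of $R$). Let $\hat R$ be the least power of two that is at least $4n\sqrt u\,\|Y\|_{\max}$, and let $K=\max\{\|M\|_{\max},\sigma\}$. The response entry with the largest absolute mean has density $O(1/K)$ on $[-K/2,K/2]$. Hence $K/n\le\|Y\|_{\max}\le5K\sqrt u$ with probability $1-O(1/n)$.

On this event, $\hat R$ is one of $O(u)$ deterministic admissible values, each at most $40nuK$. If (B) holds for $R=40nuK$, a union bound therefore gives (3) for $\hat R$, with remainder $O(1/n)$.

If the oracle succeeds with reasonable probability, the gaps $\delta_j$ drop out of (B).

**Corollary 4.** *Let $J=[n]$ and $2^{-T}R\le\delta$, and suppose that*
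$$\lambda\,m\,T^3u^3\le c\,\varepsilon^2\alpha^2/2.$$
*Then (3) holds whenever $\mathrm{err}((1+\varepsilon)\sigma)\le1/5$.*

### 4.1. Tightness of the bound

Neither the leverage condition nor the random order can simply be dropped.

**Proposition 5.** *Let $k\le n/2$ be a positive even integer, and let $p=2$, $m=1$, $\sigma=0$. There are a design with all leverage scores at most $4/k$ and two coefficient vectors $B^\pm$, each with $\mathrm{err}(0)=0$, such that the following hold.*

*(a) Let $\pi$ be uniform among permutations with $\alpha n$ fixed points. Every estimator errs with probability at least $(1-3k\alpha)/2$ under one of $B^\pm$. For fixed $k$ and $\alpha$, the lower bound $(1-\alpha)^k/2-o(1)$ also holds.*

*(b) The identity under $B^+$ gives the same data as a permutation moving $k$ rows under $B^-$.*

By (a), for fixed $\alpha<1$, a guarantee stated in terms of leverage needs $\lambda\to0$. Condition (A) asks for this at a polylogarithmic rate. For small $\alpha$, it needs $\lambda\lesssim\alpha$. By (b) with $k\approx n/4$, the design and the permutation cannot both be worst-case, even when $\lambda\asymp1/n$.

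### 4.2. Benefits for random designs

In the next two corollaries, $\Pi^\natural$ is any fixed permutation, $R=\hat R$, and $T=\lceil C\log n\rceil$.

**Corollary 6** (heavy tails). *Fix $p$, $\beta\in\mathbb R^p$ and $\alpha_0>0$. Let $m=1$, $B^\natural=\beta$ and $\alpha\ge\alpha_0$. Let the rows be i.i.d. from a fixed law that is not supported on a proper subspace. Suppose that $x^\top\beta$ has a bounded density and that $\mathbb E\|x\|^q<\infty$ for some $q>2/3$. Take $J=\{a:\|x_a\|\le\log n\}$. If $\sigma=o(n^{-2})$, then $\mathbb P(\widehat\Pi=\Pi^\natural)\to1$.*

This includes Cauchy covariates. The rate $\sigma=o(n^{-2})$ is already necessary for a Gaussian design with known $\beta$, when a constant fraction of the rows is shuffled uniformly (Wang et al., 2022, Theorem 3, applied to those rows).

**Corollary 7** (Gaussian design). *Let $X$ be standard Gaussian, $B^\natural\ne0$ and $m\le n^{O(1)}$, and fix $\varepsilon>0$. Then $\mathbb P(\widehat\Pi=\Pi^\natural)\to1$ under either of the following conditions, where the constants depend on $\varepsilon$ and on the exponent bounding $m$.*

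*(a) $\mathsf{SNR}\ge Cn^{5/\rho}\log n$ and $\alpha^2n\ge C(p+\log n)\log^4n$.*

*(b) $\log\det(I+B^{\natural\top}B^\natural/\sigma^2)\ge(4+\varepsilon)\log n$ and $\alpha^2n\ge Cm(p+\log n)\log^6n$.*

For polynomially bounded $m$, part (a) contains the regime of Theorem 2 of Zhang and Li (2020), up to its unspecified constants. It also covers $m=1$, $p>1$, where they observed that the one-step estimator fails even without noise.

## 5. Conclusion

Small leverage and random row order can replace the Gaussian design and the stable-rank condition in efficient permutation recovery. The resulting estimator tolerates the oracle's noise level up to a factor $1+\varepsilon$.

Three questions remain. For small $\alpha$ there is a gap between the sufficient order $\alpha^2$ and the necessary order $\alpha$ for the leverage. We do not claim that the dependence on $m$ or the logarithmic factors are optimal. Finally, our benchmark does not exploit the presence of fixed points, and on particular designs an oracle that does may perform better.

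## A. Notations

In Appendices B and C, "w.h.p." means that a single bound fails with probability $O((nm)^{-10})$.

Since $\lambda\ge1/n$, condition (A) gives $n\ge T^3u/c$ and $\alpha\ge\sqrt{u/(cn)}$. For small $c$ and $|\hat\alpha-\alpha|\le C_1\sqrt{u/n}$, it follows that
$$n_0\ge\frac n{10T},\qquad \hat\alpha\ge\frac\alpha2,\qquad \theta_a\le\frac12\quad(a\in J).$$

In the analysis we attach the variables $\xi$ to records, so that position $i$ uses those of record $\pi(i)$. This does not change the joint law. Then $\pi$, $W$, $\xi$ and the partition are independent.

## B. Appendix for Section 3

### B.1. Proof of Theorem 1

Fix a column and a fold. For every record $a$ and round $s$, define
$$k_a^s=\lfloor z_a/t_s+\xi_a\rfloor,\qquad e_a^s=k_a^s-z_a/t_s,\qquad \ell_a^s=k_a^s\bmod8 .$$
Round $s$ observes $L_a=\ell^s_{\pi(a)}$ for $a\in I_s$. Let $\nu$ be the empirical distribution of $\ell^s$ over all $n$ records.

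**Step I: the batch designs.** Put $q_a=(X_J^\top X_J)^{-1/2}x_a$ and apply Lemma 4 to the matrices $q_aq_a^\top\mathbb 1\{a\in J\}$. By (A), w.h.p.
$$X_{I_s\cap J}^\top X_{I_s\cap J}\succeq\frac1{20T}X_J^\top X_J .$$
Let $g_j$ be row $j$ of $X(X_{I_s\cap J})^\dagger$, extended by zeros to $I_s$. On this event,
$$\|g_j\|^2\le20T\lambda_j,\qquad \sum_ag_{ja}v_a=v_j\quad\text{for every }v\in\mathrm{range}(X). \tag{4}$$

**Step II: noise and rounding.** The vector $g_j$ depends only on $X$ and the partition. Given $W$, the $e_a^s$ are independent over $a$, centered and bounded by 1. Hence w.h.p.
$$\Big|\sum_ag_{ja}(\sigma w_a+t_se^s_a)\Big|\lesssim(\sigma+t_s)\sqrt u\,\|g_j\|. \tag{5}$$

**Step III: mismatches.** Let $o_a=*$ if $\pi(a)=a$, and $o_a=\ell^s_{\pi(a)}$ otherwise. Given $\pi$ and the labels, $\pi(I_s)$ is a uniform set of $n_0$ records. Lemma 3(a) therefore gives $\|\hat\nu-\nu\|_1\lesssim\sqrt{u/n_0}$ w.h.p. Since $|\psi_a|\le4$ and $|\hat\alpha-\alpha|\le C_1\sqrt{u/n}$,
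$$\begin{aligned}\frac{\hat\alpha}{t_s}\big(r_a-t_s\psi_a(\ell_a^s)\big)={}&\psi_a(\ell_a^s)\big(\mathbb 1\{o_a=*\}-\alpha\big)\\&+\sum_\ell\psi_a(\ell)\big(\mathbb 1\{o_a=\ell\}-(1-\alpha)\nu(\ell)\big)+O\big(\sqrt{u/n_0}\big).\end{aligned}$$

Multiply by $g_{ja}$ and sum over $a$. The last term contributes $O(\sqrt u\|g_j\|)$, because $\|g_j\|_1\le\sqrt{n_0}\|g_j\|$.

For the other nine terms, condition on $W$, $\xi$ and the partition. The current $f$, and hence each function $\psi_a$, is determined by the labels observed in earlier rounds. Lemma 1 applies to each term and yields
$$\Big|\sum_ag_{ja}\big(r_a-t_s\psi_a(\ell^s_a)\big)\Big|\lesssim\frac{t_s}{\hat\alpha}\,T\sqrt u\,\|g_j\|. \tag{6}$$

Since $T^2\le n$, a union bound shows that (4)–(6) hold for all $j$ and $s$, together with $\max_a|w_a|\le4\sqrt u$, with probability $1-O((nm)^{-7})$. The implied constants do not depend on $C_0$.

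**Step IV: induction.** Let $s_*$ be the largest $s\le T$ with $t_s\ge4\sigma\sqrt u$. It exists by the choice of $R$. We claim that after each round $s\le s_*$,
$$|f_j-\mu_j|\le\theta_jt_s\qquad\text{for all }j\in[n]. \tag{7}$$

Before round $s$ we have $|f_a-\mu_a|\le t_s$ for $a\in J$. For $s=1$ this follows from the choice of $R$. For $s>1$ it follows from (7) and $\theta_a\le1/2$.

Also $\sigma|w_a|\le t_s$. Thus $|k_a^s-f_a/t_s|\le3$ for $a\in I_s\cap J$, so no wrapping occurs:
$$t_s\psi_a(\ell_a^s)=\mu_a-f_a+\sigma w_a+t_se_a^s .$$
The vector $\mu-f$ lies in $\mathrm{range}(X)$. By (4), $f_j+d_j-\mu_j$ is therefore the sum of the two expressions bounded in (5) and (6). For large $C_0$ this gives $|f_j+d_j-\mu_j|\le\theta_jt_s$.

If $s>1$, then $|d_j|\le\theta_j(t_s+t_{s-1})=3\theta_jt_s$. The update is thus accepted in every case, which proves (7).

By the acceptance rule, the rounds after $s_*$ move $f_j$ by at most $3\theta_j\sum_{s>s_*}t_s\le3\theta_jt_{s_*}$ in total. The final error is at most $4\theta_jt_{s_*}$, and $t_{s_*}\le8\bar\sigma\sqrt u$. ∎

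### B.2. Supporting lemma for Theorem 1

**Lemma 1.** *Fix disjoint sets $I_1,\dots,I_s$ of total size at most $n/5$ and labelings $\ell^1,\dots,\ell^s:[n]\to\mathbb Z_8$. Let $\pi$ follow (2), and define the history*
$$\mathcal H=\big(\ell^r_{\pi(a)}:\ r<s,\ a\in I_r\big).$$
*With $o_a$ and $\nu$ as above, put $P_*=\alpha$ and $P_\ell=(1-\alpha)\nu(\ell)$. Let $g\in\mathbb R^{I_s}$ be a function of $\mathcal H$, and fix $\omega\in\mathbb Z_8\cup\{*\}$. With probability $1-O(s(nm)^{-10})$,*
$$\Big|\sum_{a\in I_s}g_a\big(\mathbb 1\{o_a=\omega\}-P_\omega\big)\Big|\lesssim s\sqrt u\,\|g\| .$$

**Proof.** Let $\kappa(i)=r$ if $i\in I_r$ with $r<s$, and $\kappa(i)=0$ otherwise. Put $\iota_a=\kappa(\pi^{-1}(a))$. This is the earlier round, if any, that saw the response of record $a$.

**Phase I: decomposition.** Let $\alpha_2$ be the fraction of points in 2-cycles of $\pi_0$, and let $i,i'$ be independent and uniform on $[n]$. Define a reference pair
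$$(\iota,o)=\begin{cases}(0,*)&\text{with probability }\alpha,\\(\kappa(i),\ell^s_i)&\text{with probability }\alpha_2,\\(\kappa(i),\ell^s_{i'})&\text{otherwise.}\end{cases}$$
For each $a\in I_s$, the law of $(\iota_a,o_a)$ is obtained by conditioning $a,i,i'$ to be distinct. It is therefore within $O(1/n)$ of the reference law in total variation.

Under the reference law, $\mathbb P(\iota=0)\ge4/5$, and $\phi=\mathbb 1\{o=\omega\}-P_\omega$ has mean zero. For $0\le r<s$, set
$$\phi_r=\phi\,\mathbb 1\{\iota=r\}-\frac{\mathbb E[\phi\,\mathbb 1\{\iota=r\}]}{\mathbb P(\iota=0)}\,\mathbb 1\{\iota=0\}.$$
Then $\sum_r\phi_r=\phi$. Each $\phi_r$ has mean zero, is bounded by 3, and vanishes unless $\iota\in\{0,r\}$. It suffices to prove, for each $r$, that w.h.p.
$$\Big|\sum_{a\in I_s}g_a\phi_r(\iota_a,o_a)\Big|\lesssim\sqrt u\,\|g\|. \tag{8}$$

Fix $r$, with the convention $\ell^0\equiv0$. Partition $I_s$ into at most 64 deterministic sets $A$ according to the value of $(\ell^r_a,\ell^s_a)$. Call $A^\circ=\{a\in A:\iota_a\in\{0,r\}\}$ a *cell*.

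**Phase II: cell sums.** Let
$$G_A=\sum_{a\in A}\phi_r(\iota_a,o_a)=\sum_{a\in A^\circ}\phi_r(\iota_a,o_a).$$
Its mean is $O(|A|/n)$. It is determined by $3|A|$ adaptive queries to $\tau$: for each $a$, ask for $\tau^{-1}(a)$, and then for $\tau$ at the two $\pi_0$-neighbors of that point. Exchanging two values of $\tau$ changes at most six terms.

Lemma 3(a) gives $|G_A|\lesssim\sqrt{u|A|}$ w.h.p. Applied to $\#\{a\in A:\iota_a=0\}$, it also gives $|A^\circ|\ge\frac45|A|-C\sqrt{u|A|}$ w.h.p.

If $|A|$ exceeds a large multiple of $u$, then $|A^\circ|\ge|A|/2$. Otherwise we use $|G_A|\le3|A^\circ|$ and $|A^\circ|\lesssim u$. In both cases,
$$|G_A|\lesssim\sqrt{u|A^\circ|}. \tag{9}$$

**Phase III: symmetry.** Let $\gamma$ permute each cell and fix all other points, and put $\pi'=\gamma\pi\gamma^{-1}$.

Since $\gamma$ preserves $\kappa$ and $\ell^s$, the pair $(\iota,o)$ of $\gamma(a)$ under $\pi'$ equals that of $a$ under $\pi$. In particular, $\pi'$ has the same cells and the same sums $G_A$.

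It also has the same history. For $i\in I_{r'}$ with $1\le r'<s$, we have $\pi'(i)=\gamma(\pi(i))$. If $\gamma$ moves $\pi(i)$, then $\pi(i)$ lies in a cell and $\iota_{\pi(i)}=r'$. This forces $r'=r$, and $\gamma$ preserves $\ell^r$.

These conjugations partition the conjugacy class of $\pi_0$ into orbits. Given its orbit, $\pi$ is uniform on it. Conditionally on the orbit, $g$ and the cells are therefore fixed, and the values $\phi_r(\iota_a,o_a)$ are uniformly permuted within each cell. For a nonempty cell, Lemma 3(b) gives w.h.p.
$$\Big|\sum_{a\in A^\circ}g_a\phi_r(\iota_a,o_a)-\frac{G_A}{|A^\circ|}\sum_{a\in A^\circ}g_a\Big|\lesssim\sqrt u\,\|g\|.$$
By (9) and Cauchy–Schwarz, the subtracted term is $O(\sqrt u\|g\|)$. Summing over the cells proves (8). ∎

## C. Appendix for Section 4

### C.1. Proof of Theorem 2

Call $\hat\alpha$ *accurate* if $|\hat\alpha-\alpha|\le C_1\sqrt{u/n}$. We first show that accurate values recover $\pi$, and then that the selected value is accurate.

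**Step I: perturbation of the costs.** Fix an accurate $\hat\alpha$. By Theorem 1, every row error $E_j=\mu_j-F_{j,:}$ of each of the four fits satisfies
$$\|E_j\|\le\eta_j:=32\,\theta_j\bar\sigma\sqrt{mu}.$$
By (B) and $\hat\alpha\ge\alpha/2$,
$$(1+\Gamma_j)\,\eta_j^2/\delta_j^2\lesssim c\,\varepsilon^2. \tag{10}$$

Let $a=\pi(i)$. The fit used in $\mathrm{cost}(i,j)$ comes from a fold that does not contain $i$. Given $\pi$ and the partition, it is independent of $w_a$. Hence $|\langle w_a,E_j\rangle|\lesssim\sqrt u\|E_j\|$ w.h.p. Moreover,
$$\mathrm{cost}(i,j)-\|z_a-\mu_j\|^2=2\langle\mu_a-\mu_j,E_j\rangle+2\sigma\langle w_a,E_j\rangle+\|E_j\|^2 .$$
Since $\sigma\sqrt u\le\delta_j\sqrt{\Gamma_j}$, inequality (10) with small $c$ yields
$$\big|\mathrm{cost}(i,j)-\|z_a-\mu_j\|^2\big|\le\frac\varepsilon8\max\{\delta_j^2,\|\mu_a-\mu_j\|^2\}. \tag{11}$$

**Step II: the oracle's margin.** Consider an assignment that gives record $\varrho(j)$ to row $j$, where $\varrho\ne\mathrm{id}$. Put
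$$D=\sum_j\|\mu_{\varrho(j)}-\mu_j\|^2>0,\qquad G=2\sum_j\langle w_{\varrho(j)},\mu_{\varrho(j)}-\mu_j\rangle. \tag{12}$$
With the exact means, its excess cost over the true assignment is $D+\sigma G$. On $\mathcal O((1+\varepsilon)\sigma)$ we have $D+(1+\varepsilon)\sigma G>0$, so
$$D+\sigma G>\frac{\varepsilon}{1+\varepsilon}D\ge\frac\varepsilon2D .$$

Only rows with $\varrho(j)\neq j$ contribute to the excess cost. Each contributes two costs and satisfies $\|\mu_{\varrho(j)}-\mu_j\|\ge\delta_j$. By (11), using the fitted means changes the excess cost by at most $\varepsilon D/4$.

Thus $\hat\pi_1=\hat\pi_2=\pi$ for every accurate $\hat\alpha$ that is tried. This settles the case of known $h$.

**Step III: selection.** Let $k_V$ be the number of fixed points of $\pi$ in $V$. Since $V$ is uniform and $|V|\ge n/5$, Lemma 3(a) gives $\big|k_V/|V|-\alpha\big|\lesssim\sqrt{u/n}$ w.h.p.

The grid point nearest to $\alpha$ is accurate, so it has $N=k_V$ by Step II. Lemma 2 gives $N(\hat\alpha)\le k_V+C\sqrt{nu}$ at every grid point.

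The selected value is therefore within $O(\sqrt{u/n})$ of $\alpha$. The constant in this bound does not depend on $C_0$, $C_1$ or $c$, and we take $C_1\ge1$ at least as large as it. The selected value is then accurate, and Step II applies.

We used Theorem 1 at most $4m\lceil\sqrt n\rceil$ times, and $O(n^{5/2})$ further bounds that hold w.h.p. The total failure probability is $O((nm)^{-2})$. ∎

### C.2. Supporting lemma for Theorem 2

**Lemma 2.** *For every fixed $\hat\alpha$, accurate or not, $N(\hat\alpha)\le k_V+C\sqrt{nu}$ w.h.p.*

**Proof.** Let $U_1$ be the union of folds 1 and 2, and $U_2$ the union of folds 3 and 4. Suppose that $i\in V$ is counted by $N$ and that $\pi(i)\ne i$. Since $U_1$ and $U_2$ are disjoint, $\pi(i)\notin U_r$ for some $r$. It suffices to bound, for each $r$ and $U=U_r$,
$$N'=\#\{i\notin U:\ \pi(i)\notin U,\ \pi(i)\ne i,\ \hat\pi_r(i)=i\}.$$
Call $i$ *eligible* if it satisfies the first three conditions.

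Condition on $W$, $\xi$, the partition and $\pi|_U$. This determines both fits and the cost of every pair (record, row). The responses are almost surely distinct, so the tie-breaking rule also determines the map $\varrho=\pi\hat\pi_r^{-1}$ from rows to records. The equality $\hat\pi_r(i)=i$ is equivalent to $\varrho(i)=\pi(i)$.

The set $\Lambda=[n]\setminus(U\cup\pi(U))$ has at least $n/5$ elements. Conjugation by a uniform permutation $\gamma$ of $\Lambda$ preserves $\pi|_U$ and the conditional law of $\pi$. For fixed $\pi$, the value of $N'$ after conjugation is
$$\sum_{i\text{ eligible for }\pi}\mathbb 1\{\varrho(\gamma(i))=\gamma(\pi(i))\}.$$

For eligible $i$ we have $\pi(i)\in\Lambda\setminus\{i\}$. Given $\gamma(i)$, the value $\gamma(\pi(i))$ is thus uniform on at least $|\Lambda|-1$ points. The sum has mean at most $n/(|\Lambda|-1)=O(1)$. Exchanging two values of $\gamma$ changes at most four terms, so Lemma 3(a) completes the proof. ∎

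### C.3. Proofs of the corollaries

**Corollary 4.** If $\delta\le\sigma$, Lemma 5 gives $\mathrm{err}((1+\varepsilon)\sigma)\ge\Phi(-1/\sqrt2)>1/5$. Hence $\delta\ge\bar\sigma$. It follows that $\Gamma_j(1+\Gamma_j)\le2u^2$, so (A) and (B) hold. ∎

In the next two proofs, statements about $X$ hold with probability $1-o(1)$. Theorem 2 and Remark 3 are applied conditionally on $X$, and $S(\cdot)$ is defined in Lemma 5.

**Corollary 6.** Constants may depend on the law of $x$, on $\beta$ and on $\alpha_0$. We may assume $q\le1$, and we take $\varepsilon=1$.

The law of large numbers, applied to the rows in a large fixed ball, gives $X_J^\top X_J\succeq cnI$. Thus $\lambda_j\lesssim\|x_j\|^2/n$, and (A) holds. Markov's inequality gives $\|M\|_{\max}\le n^2$. With a large constant in $T$, we get $\bar\sigma\le\sigma_1:=\max\{\sigma,n^{-6}\}$.

The density bound gives $\mathbb P(\delta_j\le v\mid x_j)\lesssim nv$ for all $v>0$. Hence $\delta\ge\sigma_1$ and $\Gamma_j\le u$. Condition (B) then holds provided that
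$$\delta_j\ge\sigma_1\|x_j\|\,n^{-1/2}\log^4n\qquad\text{for all }j.$$
Since $\min\{1,v\}\le v^q$, this fails with probability at most
$$Cn\big(\sigma_1\sqrt n\log^4n\big)^q\,\mathbb E\|x\|^q=o(1),$$
where we used $q>2/3$. Finally, $\mathbb ES(2\sigma)\lesssim n^2\sigma\to0$, so the oracle error vanishes by Lemma 5. ∎

**Corollary 7.** Write $B=B^\natural$ and take $J=[n]$. The standard bounds $X^\top X\succeq nI/4$ and $\max_a\|x_a\|^2\lesssim p+\log n$ give $\lambda\lesssim(p+\log n)/n$. For $v>0$, a Gaussian integral and concavity of the logarithm give
$$\mathbb E\,e^{-\|\mu_1-\mu_2\|^2/(4v)}=\det(I+B^\top B/v)^{-1/2}\le\big(1+\|B\|_{\rm OP}^2/v\big)^{-\rho/2}. \tag{13}$$

Let $\Delta=\frac12\|B\|_F^2n^{-5/\rho}$. Markov's inequality with $v=\Delta/\rho$ gives
$$\mathbb P(\|\mu_1-\mu_2\|^2\le\Delta)\le e^{\rho/4}\big(\Delta/\|B\|_F^2\big)^{\rho/2}\le n^{-5/2}.$$
Hence $\delta^2\ge\Delta$. Also $\|M\|_{\max}\le n\|B\|_F$. Whenever $\delta\ge\sigma$, a large constant in $T$ therefore ensures $2^{-T}\cdot40nuK\le\delta/\sqrt{mu}$, with $K$ as in Remark 3.

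In case (a), $\delta^2\ge64mu\sigma^2$. Thus $\Gamma_j\le1/m$ and $S(2\sigma)\le n^{-2}$. Apply Theorem 2 with $\varepsilon=1$.

In case (b), choose $\varepsilon'\in(0,1]$ with $(4+\varepsilon)/(1+\varepsilon')^2>4$. By concavity, replacing $\sigma$ by $(1+\varepsilon')\sigma$ reduces the log-determinant by a factor of at most $(1+\varepsilon')^2$. So (13) gives $\mathbb ES((1+\varepsilon')\sigma)\to0$. The oracle error vanishes, $\delta\ge\sigma$, and Corollary 4 applies. ∎

### C.4. Proof of Proposition 5

For $a\le k$, let $x_a=(v_a,0)$, where the $v_a$ are distinct, satisfy $|v_a|\in[1,2]$, and form a set symmetric about zero. For $a>k$, let $x_a=(0,v_a)$ with distinct $v_a\in[3,4]$. All leverage scores are at most $4/k$.

Take $B^\pm=(\pm1,1)^\top$, and let $\omega$ be the involution that exchanges opposite values among the first $k$ rows. The pairs $(B^+,\pi)$ and $(B^-,\omega\pi)$ produce the same data. Taking $\pi=\mathrm{id}$ proves (b).

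For (a), let $\mathcal A$ be the event that $\pi(a)\notin\{a,\omega(a)\}$ for all $a\le k$. The map $\pi\mapsto\omega\pi$ is an involution of $\mathcal A$ and preserves the number of fixed points there. The two error probabilities therefore sum to at least $\mathbb P(\mathcal A)$.

A union bound gives
$$\mathbb P(\mathcal A)\ge1-k\Big(\alpha+\frac1{n-1}\Big)\ge1-3k\alpha.$$
The fixed points form a uniform set of size $\alpha n$, so $\mathbb P(\mathcal A)\to(1-\alpha)^k$ for fixed $k$ and $\alpha$. ∎

## D. Useful Facts

The first lemma is the martingale argument of Maurey (1979).

**Lemma 3.** *Let $\tau$ be a uniform permutation of a finite set, and let $v>0$.*

*(a) Suppose that $G(\tau)$ changes by at most $L$ when two values of $\tau$ are exchanged. Suppose also that it is determined by $k$ adaptive queries of the form $\tau(i)$ or $\tau^{-1}(i)$. Then $\mathbb P(|G-\mathbb EG|>L\sqrt{2kv})\le2e^{-v}$.*

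*(b) If $G=\sum_ag_a\phi_{\tau(a)}$ with $|\phi_i|\le3$, then $\mathbb P(|G-\mathbb EG|>12\|g\|\sqrt{2v})\le2e^{-v}$.*

**Proof.** Given the answers so far, $\tau$ is uniform among the consistent bijections. The conditional laws under two possible answers to the next query are mapped to each other by one exchange. The Doob martingale in (a) thus has increments at most $L$.

In (b), query $\tau(a)$ in order of decreasing $|g_a|$. The exchange involves $a$ and a later index, so the increment is at most $12|g_a|$. Azuma's inequality gives both claims. ∎

**Lemma 4** (Tropp, 2011, Theorem 2.2). *Let $A_1,\dots,A_n$ be positive semidefinite $p\times p$ matrices with $\sum_aA_a=I$ and $\|A_a\|_{\rm OP}\le\lambda$. For a uniform set $I'$ of $n_0$ indices,*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{a\in I'}A_a\Big)\le\frac{n_0}{2n}\Big)\le p\,e^{-n_0/(8n\lambda)}.$$

The last lemma is the usual union bound over cycles, as in Dai et al. (2019) and Kunisky and Niles-Weed (2022).

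**Lemma 5.** *For $\sigma'>0$, let $S(\sigma')=\sum_{a\ne j}e^{-\|\mu_a-\mu_j\|^2/(4\sigma'^2)}$, and let $\Phi$ be the standard normal distribution function. Then $\mathrm{err}(\sigma')\ge\Phi(-\delta/(\sqrt2\sigma'))$. If $S(\sigma')\le1/4$, then $\mathrm{err}(\sigma')\le S(\sigma')$. For $\sigma'=0$ we have $\mathrm{err}(0)=0$ and set $S(0)=0$.*

**Proof.** In (12), $G\sim\mathcal N(0,4D)$. Hence
$$\mathbb P(D+\sigma'G\le0)=\Phi\big(-\sqrt D/(2\sigma')\big)\le e^{-D/(8\sigma'^2)}.$$
Exchanging a closest pair has $D=2\delta^2$, which gives the lower bound.

If the oracle fails, then $D+\sigma'G\le0$ for some single cycle. Let $Q$ be the symmetric matrix with zero diagonal and off-diagonal entries $e^{-\|\mu_a-\mu_j\|^2/(8\sigma'^2)}$, so that $\|Q\|_F^2=S$. Summing over cycles,
$$\mathrm{err}(\sigma')\le\sum_{k\ge2}\frac{\operatorname{tr}Q^k}{k}\le\frac12\sum_{k\ge2}S^{k/2}\le S. \qquad∎$$
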